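\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Malleable Coding at the Entropy Rate:\\
Insertions and Deletions in Positive Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malleable code is judged both by the length of its codewords and by the
number of edits that turn the codeword of an old text into that of a new one.
We show that the two demands can be met together, even when letters are
inserted and deleted. Consider any stationary finite-order Markov source on a
finite alphabet, with positive transition probabilities and entropy rate $H$.
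We construct one prefix-free binary code, for texts of all lengths, with the
following property. Deleting $t$ consecutive letters, at any position fixed in
advance, changes the codeword by at most $tH+O(t^{1-c})$ in expected
Levenshtein distance, whatever the length of the text. Here $c>0$ is absolute.
No injective code can guarantee less than $tH$. Deleting the whole text shows
that the code attains the entropy rate. The case $t=1$ shows that one
insertion, deletion, or substitution costs a bounded expected number of edits.
Consequently, for a fixed memoryless source under stationary editing that
alters a small fraction $\delta$ of the letters, the least Levenshtein cost in
the compressed palimpsest problem is $\Theta(\delta)$ at every fixed rate at or
above the entropy. The code depends on the source, and no computational
efficiency is claimed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} source coding theorem sets a price on text: $n$ letters
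from a source of entropy rate $H$ can be stored in about $nH$ bits, and in no
fewer \cite{Shannon}. It is tempting to read this price locally. A passage of
$t$ letters should be responsible for about $tH$ stored bits, so that removing
the passage means removing those bits. The theorem promises nothing of the
kind. It labels whole texts, and neighboring texts may receive unrelated
labels.

Varshney, Kusuma, and Goyal \cite{VKG} asked what it costs to keep the labels
related. In their \emph{palimpsest problem}, a code pays for its length and for
the edit distance between the codewords of two versions of a text. They gave a
dyadic source for which a Huffman code is both fully compressed and cheap to
edit in Levenshtein distance. They argued that, in general, compression must be
traded against malleability. Their editing model has only substitutions, while
the documents that motivate the problem also gain and lose letters. For such
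documents, the standard remedy of restarting the compressor at
content-defined boundaries gives redundancy $\epsilon$ per letter at a cost of
order $1/\epsilon$ per edit.

Our main result is that the local reading of the source coding theorem is
correct, for a suitable code. Let the source be a stationary Markov chain of
finite order on a finite alphabet, with positive transition probabilities.
There is a single prefix-free binary code $f$ such that, for all $n$ and every
interval $\{i,\ldots,i+t-1\}\subseteq\{1,\ldots,n\}$,
\begin{equation}\label{eq:main}
E\, d\big(f(X_1^n),\,f(X_1^{i-1}X_{i+t}^n)\big)\le tH+Ct^{1-1/600}.
\end{equation}
Here $d$ is the Levenshtein distance, the expectation is over the text, and $C$
depends only on the source. For $t=n$ this is the achievability of the entropy
rate. For $t=1$ it says that one edit of the text costs $O(1)$ edits of the
codeword, although the redundancy per letter tends to zero. The leading term
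$tH$ cannot be improved by any injective code.

Two ideas drive the construction. First, bits computed from short stretches of
text are made \emph{exactly} fair. A fixed bias, however small, would leave a
fixed redundancy. Second, the information that a short stretch fails to store
is not handed to the next scale as an explicit remainder, since an edit could
then alter a remainder at every scale. It is instead tied, by sparse parity
checks, to a sparse sample of the text. Apart from rare exceptions the next
scale encodes only that sample, and an edit seldom touches it. The costs at
successive scales therefore form a convergent series.

\subsubsection*{Outline and Preview}
Section~\ref{sec:examples} looks at four familiar codes, and
Section~\ref{sec:background} reviews related work.
Section~\ref{sec:problem} fixes the definitions. The tools for producing fair
bits are developed in Section~\ref{sec:fair}, and the code is assembled in
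Section~\ref{sec:blocks}. Section~\ref{sec:general} contains the converse
(Theorem~\ref{thm:converse}), the bound \eqref{eq:main}
(Theorem~\ref{thm:main}), and the consequence for the palimpsest problem
(Theorem~\ref{thm:region}). Section~\ref{sec:final} discusses limitations and
open questions.

\section{Simple Examples}\label{sec:examples}
Take a memoryless source, and insert one letter in the middle of a long text.

\paragraph{No compression}
Write each letter with a fixed number of bits. The insertion costs that many
edits, but the rate generally exceeds the entropy.

\paragraph{Compress letter by letter}
With a Huffman code \cite{Huffman}, the insertion costs the length of one
codeword. If all letter probabilities are powers of $1/2$, then
\eqref{eq:main} holds with $C=0$. For other sources there is a fixed
redundancy. Coding fixed-length groups of letters reduces it, but then the
insertion regroups the whole remainder of the text.

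\paragraph{Compress the whole text}
Arithmetic coding has negligible redundancy. It offers no guarantee for the
part of the codeword that follows the edit.

\paragraph{Restart at boundaries defined by content}
Cut the text after each occurrence of a rare pattern that cannot overlap
itself, so that the pieces have mean length $1/\epsilon$. Apply a Shannon code
to the pieces. The redundancy is at most about $\epsilon$ per letter. The
insertion affects at most two pieces, and so costs $O(1/\epsilon)$ edits on
average.

The last example suggests that the cost of an edit must diverge as the rate
approaches the entropy. We will see that it need not.

\section{Background}\label{sec:background}
\subsection{Version Management and Smooth Compression}
The palimpsest problem was posed in \cite{VKG}, and a variant in which a prefix
of the codeword is reused was treated in \cite{VKG2}. Content-defined
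boundaries are standard in file synchronization \cite{Tridgell,LBFS}.
Hierarchies of such boundaries underlie data structures for changing strings
\cite{PughT,MehlhornSU} and decompositions adapted to edit distance
\cite{BhattacharyaK}, where compression to the entropy is not the aim. Work on
the sensitivity of dictionary compressors \cite{AkagiFI,BathieHLZ} concerns the
change in the \emph{length} of the output.

The closest result is due to Montanari and Mossel \cite{MontanariM}. For a
dense set of memoryless sources, they reach the entropy with an encoder that is
Lipschitz in Hamming distance. Vatedka and Tchamkerten \cite{VatedkaT} allow
local reading and updating, at a cost that grows as the redundancy vanishes.
Both treat substitutions, and both address letters by position. An insertion
moves every later letter, so these methods do not apply to it. The guarantee in
\cite{MontanariM} is for the worst case and ours is in expectation, so neither
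result contains the other. Outside the dyadic case, we know of no earlier bound
for insertions and deletions that stays finite as the redundancy vanishes.

\subsection{Stationary Coding and Hashing}
Nested markers were used by Keane and Smorodinsky \cite{KeaneS} to construct
finitary isomorphisms between memoryless sources of equal entropy. Such codes
face a strong obstruction. If an isomorphism and its inverse both have finite
expected coding length, the two probability vectors agree up to order
\cite{Parry,Schmidt}. Our setting differs in that codewords have variable
length and the decoder need not be local.

We borrow several further tools. Exactly fair bits are the goal of homophonic
coding \cite{JendalKM}, which spends outside randomness. We have none to spend,
and use Kakeya's observation on the subsums of a series \cite{Kakeya} instead.
Parity checks serve both for binning \cite{SlepianW} and for extracting nearly
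uniform bits \cite{ILL}. It is known that sparse checks can replace dense ones
in such arguments \cite{MuramatsuM}, and that their density may decrease from
row to row \cite{MeelA}. We prove the versions that we need.

\section{Problem Statement}\label{sec:problem}
Logarithms are to base two, and $|x|$ is the length of a string. The
Levenshtein distance $d$ counts insertions, deletions, and substitutions. It
satisfies $d(uv,u'v')\le d(u,u')+d(v,v')$ and
$\big||u|-|v|\big|\le d(u,v)\le\max(|u|,|v|)$.

\begin{defn}
A \emph{positive Markov source} is a stationary Markov chain $X_1,X_2,\ldots$
of order $\kappa\ge0$ on a finite alphabet $\cW$ with $|\cW|\ge2$, all of whose
transition probabilities are at least some $p_0>0$. Its entropy rate is denoted
by $H$.
\end{defn}

Every nonconstant memoryless source on a finite alphabet is of this form, once
letters of probability zero are discarded.

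\begin{defn}
A \emph{code} is an injective map $f:\cW^*\to\{0,1\}^*$. Its \emph{passage
cost} for $t\ge1$ is
\[
\sigma_f(t)=\sup_{n\ge t}\ \max_{1\le i\le n-t+1}
E\,d\big(f(X_1^n),f(X_1^{i-1}X_{i+t}^n)\big).
\]
\end{defn}

As in \cite{VKG}, the codeword depends only on the current text. There is no
log of past edits and no side information at the decoder.

For the original palimpsest problem, let $(X_j,Y_j)$ be independent copies of a
pair $(X,Y)$ on $\cW^2$. The editing is \emph{stationary} if $X$ and $Y$ have
the same law.

\begin{defn}
For stationary editing, $M^*(K)$ is the infimum of those $M$ with the following
property. For every $\epsilon>0$ and all large $n$, some injective prefix-free
$f_n:\cW^n\to\{0,1\}^*$ has $E|f_n(X_1^n)|\le n(K+\epsilon)$ and
$E\,d(f_n(X_1^n),f_n(Y_1^n))\le n(M+\epsilon)$.
\end{defn}

Thus $M^*$ describes the triples $(K,K,M)$ in the variable-length region
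$\mathfrak{P}_V$ of \cite{VKG}, for binary storage and Levenshtein distance.

Constants $C$, which may change from line to line, and those in $O(\cdot)$
depend only on $p_0$, $\kappa$, and any subscripts shown. We write
$\|\xi\|_q=(E|\xi|^q)^{1/q}$. We will use the Marcinkiewicz--Zygmund inequality
\cite{Gut} in the following form: for i.i.d.\ $\xi_j$ and $q\ge2$,
\begin{equation}\label{eq:MZ}
\Big\|\sum_{j=1}^b(\xi_j-E\xi_j)\Big\|_q\le C_q\sqrt b\,\|\xi_1\|_q .
\end{equation}

\section{Source Coding with Exactly Fair Bits}\label{sec:fair}
Fix a positive Markov source for the rest of the construction.

\subsection{Words, Heights, and Tags}
Choose distinct letters $\mathtt a,\mathtt z$ and a large even integer
$r\ge\kappa$. The \emph{delimiter} is the string $\mathtt a^r\mathtt z$. Its
occurrences cannot overlap. Cutting a text after each occurrence divides it
into \emph{words}, possibly followed by some leftover letters.

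Let $\PP$ be the law of the source when started just after a delimiter. Under
$\PP$ the words are i.i.d. Write $\mu$ for their law and $W$ for a random word.
A delimiter appears in the next $r+1$ letters with conditional probability at
least $p_0^{r+1}$, so $|W|$ has an exponential tail. With $\alpha=1-p_0$,
\begin{equation}\label{eq:mu}
p_0^{|w|}\le\mu(w)\le\alpha^{|w|}.
\end{equation}
Until Section~\ref{sec:general}, random texts have law $\PP$.

For $j\ge1$ put $\omega_j=j^{-3}-(j+1)^{-3}$. Then
$\sum_{j\ge J}\omega_j=J^{-3}$ and $(j+1)^{-4}\le\omega_j\le3j^{-4}$.

\begin{lem}\label{lem:cells}
If $r$ is large enough, the words can be partitioned into cells
$\mathcal C_{h,j}$, $h,j\ge1$, with the following properties.
\begin{enumerate}
\item $\mu(\mathcal C_{h,j})=2^{-h}\omega_j$.
\item No word carries more than half the mass of its cell.
\item Every number in $[0,\mu(\mathcal C_{h,j})]$ is the mass of a subset of
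$\mathcal C_{h,j}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\Pi=\sum_{h,j}\sqrt{2^{-h}\omega_j}$, which is finite. Divide the source
into segments of $r/2$ letters. If each of the first $\ell$ segments contains a
letter other than $\mathtt a$, then $|W|>\ell$. Hence
$\Pr[|W|>\ell]\ge(1-\alpha^{r/2})^\ell$. Take $r$ so large that
$(1-\alpha^{r/2})^2\ge\alpha^{1/2}$ and $\alpha^{r/2}\le1/(2\Pi^2)$. Every word
$w$ has length $\ell>r$, and so
\begin{equation}\label{eq:small}
\mu(w)\le\alpha^{r/2}\alpha^{\ell/2}\le\Pr[|W|>\ell]^2/(2\Pi^2).
\end{equation}

Give cell $(h,j)$ capacity $2^{-h}\omega_j$. Take the words in order of length,
and put each into a cell with the largest unused capacity. Suppose that a word
$w$ of length $\ell$ is next. The total unused capacity $R$ equals the mass of
the unplaced words, so $R\ge\Pr[|W|>\ell]$. If $u$ is the largest unused
capacity, then $R\le\Pi\sqrt u$. By \eqref{eq:small}, $\mu(w)\le u/2$. Thus the
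procedure never stalls, and property 2 holds. Since $R\to0$, every cell is
filled exactly.Each word therefore has mass at most the total mass of the later words in its
cell. To reach a prescribed sum, go through the cell in order and take each
word that does not overshoot. By induction, the deficit never exceeds the mass
not yet examined. It therefore tends to zero.
\end{IEEEproof}

Fix such an $r$ and such a partition. A word in $\mathcal C_{h,j}$ has
\emph{height} $h$ and \emph{t}ag $j$. The height equals $h$ with probability
$2^{-h}$, and the tag is independent of the height. We write heights in unary,
as $1^{h-1}0$. The heights of successive words then form a sequence of
independent fair bits. Given its height, every word has conditional probability
at most $1/2$. By \eqref{eq:mu}, the height of $w$ is at most
$-\log\mu(w)\le C|w|$.

\subsection{Removing a Small Bias}
A single spare word suffices to turn a long, nearly uniform string into exactly
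fair bits. We call this word the \emph{dither}.

\begin{lem}\label{lem:dither}
Let $U\in\{0,1\}^m$ have a law at $\ell_1$ distance $\theta$ from uniform. Let
$D$ be independent of $U$, with law $\mu$ conditioned on a given height, and
let $J\ge1$ be an integer. There is a function $V=V(U,D)$, with values in a
prefix-free set of strings of length at most $m$, such that
$\Pr[V=z]=2^{-|z|}$ for each $z$ in that set, and
\[
\Pr[V\ne U]\le J^{-3}+m(J+m)^4\theta .
\]
\end{lem}
\begin{IEEEproof}
Let $\tau$ be the tag of $D$. We grow a binary tree from the root. To a node
$z$ of length $s-1$ we attach the event $\mathcal A_z$ that $V$ begins with
$z$. This event will have probability $2^{-|z|}$ and depend only on
$(U_1^{s-1},D)$. When $\tau\notin\{J,\ldots,J+s-2\}$, it will coincide with
$\{U_1^{s-1}=z\}$. The root carries the sure event, and nodes of length $m$ are
leaves.

Let $z$ be a node of length $s-1<m$, and put $j=J+s-1$. For $e=0,1$ define
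\[
a_e=\Pr[\mathcal A_z,\ \tau\ne j,\ U_s=e],\qquad
a_*=\Pr[\mathcal A_z,\ \tau=j]=\omega_j\Pr[U_1^{s-1}=z].
\]
If $|a_0-a_1|>a_*$, make $z$ a leaf. Otherwise Lemma~\ref{lem:cells} provides a
set $\mathcal D$ of words of tag $j$ with
\[
\Pr[U_1^{s-1}=z,\ D\in\mathcal D]=\tfrac12(a_*+a_0-a_1).
\]
Let the next bit of $V$ be $U_s$ if $\tau\ne j$, and $\one[D\in\mathcal D]$ if
$\tau=j$. This splits $\mathcal A_z$ exactly in half, and both children have
the required properties.

If $\tau<J$ and $V\ne U$, then $U_1^{s-1}$ is a leaf for some $s\le m$. For a
given $s$, this has probability at most $\omega_j^{-1}\sum_z|a_0-a_1|$, where
$z$ runs over the nodes of length $s-1$. With suitable signs, the sum is the
expectation of
\[
\sum_z\pm(-1)^{U_s}\,\one[\mathcal A_z,\ \tau\ne j].
\]
This function of $(U,D)$ is bounded by one, and it would have mean zero if $U$
were uniform. Its expectation is therefore at most $\theta$. Sum over $s$, and
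use $\omega_j\ge(J+m)^{-4}$ and $\Pr[\tau\ge J]=J^{-3}$.
\end{IEEEproof}

\subsection{Sparse Parity Checks}
For a matrix $\Phi$ over $\mathbb F_2$, let $\Phi^{[m]}$ consist of its first
$m$ rows.

\begin{lem}\label{lem:hash}
Let $N$ be a sufficiently large integer, and put $\beta=N^{-40}$. Let $\Phi$
have $N^3$ rows, at most $N^{33}$ columns, and independent entries, those in
row $s$ being $1$ with probability $\min\{1/2,(\log^3N)/s\}$. Then, for
$1\le m\le N^3$,
\begin{equation}\label{eq:hash}
\sum_{v\ne0}\Big(\Pr\big[\Phi^{[m]}v=0\big]-(1+\beta)2^{-m}\Big)_+\le\beta .
\end{equation}
With probability at least $1/2$, every column has at most $\log^5N$ ones.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:hash}.
\end{IEEEproof}

\section{Source Coding with Nested Blocks}\label{sec:blocks}
\subsection{Blocks}
Put $N_k=2^{16^k}$ for $k\ge1$, and $N_0=N_{-1}=1$. The \emph{grade} of a word
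of height $h$ is the least $k\ge1$ with $h\le16^k$. For every $k\ge0$, the
grade exceeds $k$ with probability $1/N_k$.

\begin{defn}
Cutting the sequence of words after each word of grade greater than $k$ divides
it into \emph{$k$-blocks}. The last word of a block is its \emph{terminator}.
The other words form its \emph{body}.
\end{defn}

A $0$-block is a single word and has an empty body. For $k\ge1$, a $k$-block
consists of some number $b\ge1$ of $(k-1)$-blocks, so its body has the form
\begin{equation}\label{eq:body}
S=S_1T_1S_2T_2\cdots T_{b-1}S_b ,
\end{equation}
where the $S_j$ are $(k-1)$-bodies and the $T_j$ are words of grade $k$. The
$k$-blocks are i.i.d., and $b$ is geometric with mean $N_k/N_{k-1}$. Given $b$,
all the $S_j$ and $T_j$ are independent. Each $S_j$ has the law of a
$(k-1)$-body, and each $T_j$ has law $\mu$ conditioned on grade $k$. Lengths of
blocks and bodies are counted in letters.

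When working at level $k$, we write $\Ot(a)$ for a quantity that is at most
$C_\epsilon N_k^\epsilon a$ for every $\epsilon>0$, uniformly in $k$. A
nonnegative random variable $\xi$ has \emph{scale} $a$ if $\|\xi\|_q=\Ot(a)$
for every fixed $q$. By H\"older's inequality, scales multiply. Likewise, for
fixed $\gamma\ge0$,
\begin{equation}\label{eq:holder}
\xi\text{ has scale }a,\quad \Pr[\mathcal E]=\Ot(N_k^{-\gamma})
\quad\Longrightarrow\quad E[\xi\one_{\mathcal E}]=\Ot(aN_k^{-\gamma}).
\end{equation}

\begin{lem}\label{lem:size}
Let $k\ge0$ and let $G$ be a random $k$-block. Then
$\|\,|G|\,\|_q\le C_qN_k$, and the length of the longest word of $G$ has scale
$1$. If $G^{(i)}$ is the $k$-block containing letter $i$, then for every
$\phi\ge0$,
\begin{equation}\label{eq:position}
E\,\phi(G^{(i)})\le E\big[(1+|G|/N_k)\,\phi(G)\big].
\end{equation}
The blocks after $G^{(i)}$ are independent copies of $G$.
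\end{lem}
\begin{IEEEproof}
The $j$th word belongs to the first block with probability $(1-1/N_k)^{j-1}$,
and this event is independent of that word. Minkowski's inequality gives the
first claim. Also $E\sum_{w\in G}|w|^q=N_kE|W|^q$, which gives the second on
taking $q$ arbitrarily large.

A particular word $w$ ends at a given position $s\ge1$ with probability at most
$\mu(w)$. Hence a $k$-block ends there with probability at most $1/N_k$.
Summing over the position $s\ge0$ after which $G^{(i)}$ begins gives
\[
E\,\phi(G^{(i)})\le E\,\phi(G)
+N_k^{-1}\sum_{s=1}^{i-1}E\big[\phi(G)\one[|G|\ge i-s]\big],
\]
which implies \eqref{eq:position}. The last claim holds because the index of
$G^{(i)}$ is a stopping time.
\end{IEEEproof}

In particular, a function of a block keeps its scale when $G$ is replaced by
$G^{(i)}$. Applying \eqref{eq:position} to $0$-blocks shows that the word
containing letter $i$ has grade greater than $k$ with probability $\Ot(1/N_k)$.

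\subsection{The String Stored for a Block}
By induction on $k$, we give every $k$-body $S$ a \emph{record} $Z(S)$ and
designate some of its words as \emph{pending}. The record is what has been
stored, and the pending words are what remains to be supplied. A $0$-body has
an empty record and no pending words. For a random $k$-body, put
\[
\imath(S)=-\log\Pr[S\mid Z(S)],\qquad \lambda_k=E\,\imath(S).
\]
Now let $k\ge1$, write $N=N_k$, and let $S$ be as in \eqref{eq:body}.

\subsubsection{Side information}
Let $\Gamma$ consist of the records of $S_1,\ldots,S_b$ and the heights of
$T_1,\ldots,T_{b-1}$. It determines the height of every word of $S$. Given
$\Gamma$, the $S_j$ and $T_j$ remain independent, each being conditioned on its
own record or height.

\subsubsection{Addresses}
The \emph{feed} of the block consists of the pending words of
$S_1,\ldots,S_b$, together with $T_1,\ldots,T_{b-1}$. If $b\ge2$, then $T_1$ is
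the dither. All other words of the feed are \emph{hashed}.

To find the \emph{address} of a word of $S$, write out in unary the heights of
the earlier words of $S$. Keep the last $30\log N$ bits, or all of them if
there are fewer. An \emph{item} is a triple consisting of an address, an index
in $\{1,\ldots,N^2\}$, and a letter. There are at most $N^{33}$ items when $k$
is large. The $j$th letter of a hashed word, for $j\le N^2$, gives the item
formed by the word's address, $j$, and that letter. Let $v(S)$ be the sum over
$\mathbb F_2$ of the unit vectors of these items.

\subsubsection{Stored string}
Let $\Phi_k$ be a binary matrix, to be chosen in Lemma~\ref{lem:reliable}, with
$N^3$ rows and one column for each item. Put
\[
m=\min\big\{\lceil b(\lambda_{k-1}+\tfrac12)\rceil,\ N^3\big\},\qquad
U=\Phi_k^{[m]}v(S).
\]
If $b\ge2$, then $U$ and $T_1$ are independent given $\Gamma$. Apply
Lemma~\ref{lem:dither} to their conditional law, with $D=T_1$ and $J=N^2$, to
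obtain the \emph{stored string} $V$. If $b=1$, let $V$ be empty. The record is
$Z(S)=(\Gamma,V)$.

\subsubsection{Pending words}
Call $S$ \emph{typical} if $b\ge N^{1/4}$, $|S|\le N^2$, its words have
distinct addresses, and
\begin{equation}\label{eq:typical}
\Big|\sum_{j=1}^b\imath(S_j)-b\lambda_{k-1}\Big|\le b/8 .
\end{equation}
The block \emph{succeeds} if $S$ is typical, $V=U$, and no other typical body
has the same $\Gamma$, the same $T_1,\ldots,T_{b-1}$, and the same $U$. Its
pending words are then $T_1,\ldots,T_{b-1}$. Otherwise the block \emph{fails},
and all words of its body are pending.

Thus the feed of a $k$-block consists of its words of grades $k-1$ and $k$,
together with the bodies of its failed $(k-1)$-blocks.

\begin{lem}\label{lem:record}
A body is determined by its record and the ordered list of its pending words.
The unary heights and the stored strings of all levels in $Z(S)$ have total
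length at most $-\sum_{w\in S}\log\mu(w)$. Moreover $\imath(S)\le C|S|$, and so
$\lambda_k\le CN_k$.
\end{lem}
\begin{IEEEproof}
The record gives the number of words in the body. If the list has that many
words, it is the body. Otherwise the block succeeded, the list is
$T_1,\ldots,T_{b-1}$, and the definition of success identifies the body.

We have $\Pr[V=z\mid\Gamma]=2^{-|z|}$ for every possible value $z$. By
induction, the conditional probability of a record given the heights is
$2^{-L}$, where $L$ is the total length of its stored strings. This probability
is at least that of the body given the heights, namely
$\prod_{w\in S}\mu(w)2^{h(w)}$, where $h(w)$ is the height. This proves the
second claim. Finally,
$\Pr[S\mid Z(S)]\ge\Pr[S\mid\text{heights}]\ge p_0^{|S|}$.
\end{IEEEproof}

The length $m$ was chosen to exceed the information missing from the $S_j$, yet
to fall short of the information in the $S_j$ and $T_j$ together. The first
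margin permits decoding, and the second makes $U$ nearly uniform.

\begin{lem}\label{lem:reliable}
The matrices can be chosen so that each column of $\Phi_k$ has at most
$\log^5N_k$ ones and, for all large $k$,
\[
\Pr\big[b\ge N_k^{1/4}\text{ and the $k$-block fails}\big]\le N_k^{-3}.
\]
\end{lem}
\begin{IEEEproof}
The estimates below do not depend on the earlier matrices. For the finitely
many $k$ at which they are not yet valid, take $\Phi_k=0$. For larger $k$, fix
the earlier matrices and draw $\Phi_k$ as in Lemma~\ref{lem:hash}, with $N=N_k$
and $\beta=N^{-40}$.

\emph{Typicality.}
The event $|S|>N^2$ has probability smaller than any fixed power of $1/N$, by
Lemma~\ref{lem:size}. So does the failure of \eqref{eq:typical} given
$b\ge N^{1/4}$. Indeed, \eqref{eq:MZ} and Lemma~\ref{lem:record} bound that
probability by $C_q(N_{k-1}/\sqrt b)^q\le C_qN^{-q/16}$.

If $|S|\le N^2$, the heights occupy at most $CN^2$ bits. A repeated address
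then requires two equal windows of length $30\log N$ among the first $CN^2$
terms of a sequence of fair bits. Two given windows, whether or not they
overlap, agree with probability $N^{-30}$. Altogether,
\begin{equation}\label{eq:atypical}
\Pr[b\ge N^{1/4},\ S\text{ is not typical}]\le N^{-20}.
\end{equation}

Now fix $\Gamma$. For a typical body, $b\le N^2+1$, so the cap $N^3$ on $m$ is
inactive. Moreover $v(S)$ reveals the hashed words and their places. By
Lemma~\ref{lem:record}, it therefore determines $S_1,\ldots,S_b$ and
$T_2,\ldots,T_{b-1}$ among typical bodies.

\emph{Decoding.}
By \eqref{eq:typical}, at most $2^{b\lambda_{k-1}+b/8}\le2^{m-3b/8}$ tuples
$(S_1,\ldots,S_b)$ occur in typical bodies. By \eqref{eq:hash}, the probability
that a given typical body has a competitor with the same $T_j$ and the same $U$
is at most $2\cdot2^{-3b/8}+\beta\le2\beta$.

\emph{Uniformity.}
Let $\nu(v)=\Pr[S\text{ is typical},\ v(S)=v\mid\Gamma]$, and let $|\nu|$ be
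its total mass. Each $T_j$ has conditional probability at most $1/2$. Hence
\[
\max_v\nu(v)\le2^{-(b\lambda_{k-1}-b/8)-(b-2)}\le2^{-m-3b/8+3}\le\beta2^{-m}
\]
whenever $b\ge N^{1/4}$. Let $\hat\nu$ be the image of $\nu$ under
$\Phi_k^{[m]}$. Separating equal and unequal pairs of vectors, \eqref{eq:hash}
gives
\[
E_{\Phi_k}\sum_u\hat\nu(u)^2\le(1+\beta)2^{-m}|\nu|^2+(1+\beta)\max_v\nu(v).
\]
It follows that
$E_{\Phi_k}\sum_u(\hat\nu(u)-|\nu|2^{-m})^2\le3\beta2^{-m}$. Let $\theta$ be
the $\ell_1$ distance from uniform of the law of $U$ given $\Gamma$. By the
Cauchy--Schwarz inequality, $E_{\Phi_k}\theta\le\sqrt{3\beta}+2(1-|\nu|)$.
Averaging over $\Gamma$ and using \eqref{eq:atypical} gives
$E[\theta\,\one[b\ge N^{1/4}]]\le4N^{-20}$. Lemma~\ref{lem:dither} now yields
\[
\Pr[b\ge N^{1/4},\ V\ne U]\le N^{-6}+N^3(2N^3)^4\cdot4N^{-20}=O(N^{-5}).
\]

The probability in the statement thus has mean $O(N^{-5})$ over $\Phi_k$. It
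exceeds $N^{-3}$ with probability $O(N^{-2})$, while the column bound holds
with probability at least $1/2$. Some matrix has both properties.
\end{IEEEproof}

Fix these matrices. The \emph{load} of a $k$-block is $m$ plus the number of
letters in its feed.

\begin{lem}\label{lem:load}
For a random $k$-block $G$ with $k\ge1$,
\begin{equation}\label{eq:failure}
E\big[(1+|G|/N_k)(|G|+m)\,\one[G\text{ fails}]\big]=\Ot(N_k^{-3/8}).
\end{equation}
Furthermore $\lambda_k=\Ot(N_k/N_{k-1})$, and the load has scale
$N_k/N_{k-2}$.
\end{lem}
\begin{IEEEproof}
All the moments involved are finite, so we may assume that $k$ is large. Put
$N=N_k$ and note that $m\le CbN_{k-1}$. The factor $1+|G|/N$ has scale $1$, and
$|G|+m$ has scale $N$. By Lemma~\ref{lem:reliable} and \eqref{eq:holder},
failures with $b\ge N^{1/4}$ contribute $\Ot(N^{-2})$.

The event $b<N^{1/4}$ has probability at most
$N^{1/4}N_{k-1}/N=N^{-11/16}$. On this event, $G$ lies within the first
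$N^{1/4}$ blocks of level $k-1$. Therefore $(|G|+m)\one[b<N^{1/4}]$ has scale
$N^{5/16}$. The contribution is $\Ot(N^{-3/8})$, proving \eqref{eq:failure}.

Let $\rho_k$ be the expected number of pending letters in a $k$-body. The total
length of the $T_j$ is at most $b$ times the longest word length, and so has
scale $N_k/N_{k-1}$. With \eqref{eq:failure}, this gives
$\rho_k=\Ot(N_k/N_{k-1})$. Given the record, a body can be described by its
pending letters and an end mark. Hence $\lambda_k\le C(\rho_k+1)$.

Applying this at level $k-1$ shows that $m$ has scale $N_k/N_{k-2}$. Given $b$,
the numbers of pending letters in the $S_j$ are i.i.d., with mean $\rho_{k-1}$
and $q$-norm at most $C_qN_{k-1}$. By \eqref{eq:MZ}, their sum has scale
$N_k/N_{k-2}+\sqrt{N_kN_{k-1}}$. The first term is $N^{255/256}$ and the second
is $N^{17/32}$, which proves the last claim.
\end{IEEEproof}

\subsection{The Code}
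In a finite text, a word is \emph{complete} if its delimiter lies in the text.
A block is complete if its terminator is. For each $k$, whatever follows the
last complete $k$-block belongs to the \emph{unfinished} $k$-block. To
\emph{spell} letters means to write them in a fixed-length binary code for
$\cW$ and an end mark.

The codeword $f(x)$ has four parts.
\begin{enumerate}
\item A \emph{header}. Take the reflected Gray code of the number of complete
words, without leading zeros. Replace each bit $e$ by $0e$, and append a $1$.
\item The heights of the complete words, in unary.
\item \emph{Layers} $k=1,2,\ldots$. Layer $k$ lists the stored strings of the
complete $k$-blocks, in order. It then takes each complete $(k-1)$-block inside
the unfinished $k$-block, in order, and spells its pending words and its
terminator.
\item The leftover letters and the end mark, spelled.
\end{enumerate}
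Layer $k$ is empty once $k$ exceeds the grade of every complete word.

\begin{prop}
The map $f$ is injective and prefix-free on $\cW^*$.
\end{prop}
\begin{IEEEproof}
Read from left to right. The header and the heights give the arrangement of
words into blocks. Suppose that the layers below $k$ have been read. Then
$\Gamma$ is known for each complete $k$-block, and with it the prefix-free set
containing its stored string. These strings can therefore be read.

The spelled words are separated by their own delimiters, and the list for a
$(k-1)$-block ends at its first word of grade $k$. Lemma~\ref{lem:record}
recovers each of these $(k-1)$-blocks. Every complete word is recovered in this
way, at the least $k$ for which its $k$-block is incomplete. The last part
supplies the leftover letters and marks the end of the codeword.
\end{IEEEproof}

\section{General Characterizations}\label{sec:general}
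\subsection{A Lower Bound}
\begin{thm}\label{thm:converse}
For a positive Markov source, every injective code $f'$ satisfies
$\sigma_{f'}(t)\ge tH$ for all $t\ge1$.
\end{thm}
\begin{IEEEproof}
Assume that $\sigma_{f'}(t)$ is finite. Put $n=jt$ and $L=E|f'(X_1^n)|$.
Removing the last $t$ letters $j$ times gives
$L\le|f'(\emptyset)|+j\sigma_{f'}(t)$. A nonnegative integer variable of mean
$L$ has entropy at most $\log(e(1+L))$. Injectivity therefore gives
$nH\le H(X_1^n)\le L+\log(e(1+L))$. Divide by $j$ and let $j\to\infty$.
\end{IEEEproof}

\subsection{Comparing Two Versions}
Call a random infinite sequence \emph{dominated} if its law is at most
$p_0^{-2\kappa}\PP$. A change of initial context affects only $\kappa$
transition probabilities. So does the deletion of a fixed interval, once the
deleted letters have been summed out. Hence the stationary source is dominated,
and it remains so after any fixed interval is deleted. Up to a constant factor,
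the upper bounds on probabilities and nonnegative expectations proved under
$\PP$ hold for dominated sequences.

Let $y$ be an infinite sequence, and let $x$ result from deleting its letters
$i,\ldots,i+t-1$. We compare the texts $y_1^n$ and $x_1^{n-t}$, where
$n\ge i+t-1$. Words and blocks are those of the infinite sequences, while
completeness refers to the finite texts.

The \emph{changed} words are the words of $y$ that meet positions
$i,\ldots,i+t+r$ and the words of $x$ that meet positions $i,\ldots,i+r$. Since
cuts are determined by $r+1$ consecutive letters, the two word sequences have
the form
\[
P\,(\text{changed words})\,Q
\]
with the same $P$ and $Q$. We call the words of $P$ and $Q$ \emph{common}. A
common word is complete in both texts or in neither. A block is \emph{near} if
it contains a changed word or the first word of $Q$. Two facts are immediate.
\begin{itemize}
\item[(N1)] The blocks that are not near are the same in both sequences.
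\item[(N2)] If no changed word has grade greater than $k$, then each sequence
has one near $k$-block. These two blocks have a common terminator, so both are
complete or neither is.
\end{itemize}

\begin{lem}\label{lem:layer}
Let $t=1$ and let $x$ and $y$ be dominated. For $k\ge1$, let $d_k$ be the
distance between the $k$th layers of $f(y_1^n)$ and $f(x_1^{n-1})$. Uniformly
in $n$ and $i$,
\[
E\,d_k=\Ot(1/N_{k-2}),\qquad\text{and hence}\qquad E\,d_k\le CN_k^{-1/300}.
\]
\end{lem}
\begin{IEEEproof}
The following quantities take both sequences into account. Let $g$ be the
largest grade of a changed word. Let $\Lambda$ be the total load of the near
$k$-blocks. Let $F_k$ be the sum of $|G|+m$ over the failed near $k$-blocks
$G$, and put $F_0=0$.

A near block either contains one of $r+2$ fixed positions or immediately
follows a block that does. Lemmas~\ref{lem:size} and~\ref{lem:load} therefore
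show that $\Lambda$ has scale $N_k/N_{k-2}$, and that
\begin{equation}\label{eq:near}
\Pr[g>k]=\Ot(1/N_k),\qquad E F_k=\Ot(N_k^{-3/8}).
\end{equation}

\emph{Case $g>k$.}
By (N1), only the contributions of near blocks can differ, so
$d_k\le C\Lambda$. By \eqref{eq:holder}, this case contributes
$\Ot(1/N_{k-2})$.

\emph{Case $g\le k$.}
In each sequence, let the \emph{window} consist of the changed words and the
first $30\log N_k$ words of $Q$. By (N2), each common word of the near
$k$-bodies outside the window has the same address in both. Let $\Xi$ be the
total length, in both sequences, of the following words:
\begin{enumerate}
\item the words of failed near $(k-1)$-blocks;
\item the words of the window, if it contains a word of grade at least $k-1$;
\item if $g=k$, the dithers of the near $k$-blocks and the words of grade at
least $k-1$ in near $(k-1)$-blocks.
\end{enumerate}
The first kind contributes at most $F_{k-1}$. The second has scale $1$ and is
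present with probability $\Ot(1/N_{k-2})$. The third has scale
$N_{k-1}/N_{k-2}$ and is present with probability $\Ot(1/N_{k-1})$.
Consequently
\begin{equation}\label{eq:Xi}
E\,\Xi=\Ot(1/N_{k-2}).
\end{equation}

Suppose first that both near $k$-blocks are complete. The layers differ only in
their stored strings $V$ and $V'$. Call a hashed word \emph{matched} if it is
common, and is hashed with the same address in the other sequence. We claim
that every unmatched word is of one of the three kinds.

Consider an unmatched word of grade at least $k-1$. If it is in the window, it
is of the second kind. Otherwise it lies in both feeds with the same address,
so it must be the dither of the other block. The dithers can differ only if
$g=k$, so it is of the third kind.

An unmatched word of lower grade lies in a failed $(k-1)$-block. If that block
is near, the word is of the first kind. If not, then by (N1) the word is hashed
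in both sequences. Its address must then differ, so it lies in the window.
Since its $(k-1)$-block is not near, a word of grade at least $k$ precedes it
in the window. Thus it is of the second kind, and the claim is proved.

Matched words contribute equally to the two item vectors. Each remaining letter
contributes at most one column of $\Phi_k$. Also $b=b'$ unless $g=k$, and
always $|b-b'|\le r+2$. Therefore
\[
d(U,U')\le|m-m'|+2\,\Xi\log^5N_k
\le C(\lambda_{k-1}+1)\one[g=k]+2\,\Xi\log^5N_k .
\]
A stored string differs from its parity string only on failure, and then by at
most $m$. Hence $d_k\le d(U,U')+F_k$. By Lemma~\ref{lem:load},
\eqref{eq:near}, and \eqref{eq:Xi}, this contributes $\Ot(1/N_{k-2})$.

Suppose finally that both near $k$-blocks are incomplete. The layers then
differ only by words that are spelled in just one of them. By (N1), such a word
lies in a near $(k-1)$-block. If its grade is below $k-1$, it is of the first
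kind. If its grade is at least $k-1$ and it is changed, it is of the second
kind. Otherwise it lies in both feeds, and its $(k-1)$-block is complete in
only one text. By (N2) this forces $g=k$, so it is of the third kind. Thus
$d_k\le C\,\Xi$, and \eqref{eq:Xi} applies.

The final bound follows because $N_{k-2}=N_k^{1/256}$ for $k\ge3$.
\end{IEEEproof}

\subsection{The Cost of a Passage}
\begin{thm}\label{thm:main}
For every positive Markov source there is an injective prefix-free code
$f:\cW^*\to\{0,1\}^*$ such that, for all $t\ge1$,
\[
\sigma_f(t)\le tH+Ct^{1-1/600}.
\]
The constant $C$ depends only on $p_0$ and $\kappa$.
\end{thm}
\begin{IEEEproof}
Use the code of Section~\ref{sec:blocks}. Let $y$ be the stationary source, and
let $x$ result from deleting letters $i,\ldots,i+t-1$. Let $l\ge0$ be the
largest integer with $N_l\le\sqrt t$. We compare the codewords part by part.

\emph{Layers above $l$.}
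Delete the passage one letter at a time, from the left. Every intermediate
sequence is the source with an interval removed, and so is dominated. By
Lemma~\ref{lem:layer} and the triangle inequality, the expected cost is at most
\[
Ct\sum_{k>l}N_k^{-1/300}\le CtN_{l+1}^{-1/300}\le Ct^{1-1/600}.
\]

\emph{Heights, and stored strings of levels at most $l$.}
Here we compare $x$ and $y$ directly. By (N1), it suffices to delete all such
bits belonging to near $l$-blocks of one codeword, and to insert those of the
other. By Lemma~\ref{lem:record}, and because a terminator $w$ has height at
most $-\log\mu(w)$, the number of these bits is at most $-\sum_w\log\mu(w)$.
The sum is over all words of near $l$-blocks in the two sequences.

Expand each $\mu(w)$ as a product of transition probabilities. The $t$ letters
of the passage contribute at most $tH+\kappa\log(1/p_0)$ in expectation, the
second term allowing for the initial context of $\PP$. Every other letter
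contributes at most $\log(1/p_0)$. These other letters lie in the $l$-blocks
containing $O(1)$ fixed positions, or in the blocks that immediately follow.
By Lemma~\ref{lem:size}, their expected number is $O(N_l)$. This part costs at
most $tH+O(\sqrt t)$.

\emph{Spelled words in layers at most $l$, and leftover letters.}
All of these lie in the $l$-block containing the position just after the end of
the text, and no letter is spelled twice. Replacing them completely has
expected cost $O(N_l)=O(\sqrt t)$.

\emph{Header.}
The numbers of complete words differ by at most $t+r+1$. Let $j$ be least with
$2^j>t+r+1$. Removing the last $j$ bits from the Gray code of an integer $a$
leaves the Gray code of $\lfloor a/2^j\rfloor$, and the Gray codes of
consecutive integers are at distance one. The headers are therefore at distance
at most $2(j+1)$.

Adding the four estimates proves the theorem.
\end{IEEEproof}

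\begin{cor}\label{cor:edits}
For a positive Markov source, the code of Theorem~\ref{thm:main} has the
following properties.
\begin{enumerate}
\item $E|f(X_1^n)|\le nH+Cn^{1-1/600}$ for all $n\ge1$.
\item For all $n$ and $i$, $E\max_y d(f(X_1^n),f(y))\le C$. The maximum is over
the texts $y$ obtained from $X_1^n$ by one insertion, deletion, or substitution
at position $i$.
\item Suppose that the source is memoryless. Apply any fixed sequence of
deletions and insertions of passages of lengths $t_1,\ldots,t_s$, the inserted
letters being fresh draws from the source. The expected distance between the
first and last codewords is at most $\sum_j(t_jH+Ct_j^{1-1/600})$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
For the first claim, take $t=n$ and note that $|f(\emptyset)|=O(1)$.

For the second, let $x^a$ denote $x$ with the letter $a$ inserted at position
$i$. The probabilities of $x$ and $x^a$ as initial segments of the source are
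within a constant factor of each other. Hence
\[
\sum_x\Pr[X_1^n=x]\sum_a d(f(x),f(x^a))\le C\sigma_f(1),
\]
which covers insertions. Deleting letter $i$ gives a text whose law is at most
a constant times that of $X_1^{n-1}$. Both $X_1^n$ and every result of a
substitution at $i$ are insertions into this text. The triangle inequality
covers the remaining cases.

In the third claim, every intermediate text has i.i.d.\ letters, and an
insertion is a deletion in reverse. Sum the costs of the steps.
\end{IEEEproof}

\subsection{The Palimpsest Region}
\begin{thm}\label{thm:region}
Fix a nonconstant memoryless source on a finite alphabet, with entropy $H$, and
a rate $K\ge H$. For every stationary editing process with
$\delta=\Pr[X\ne Y]>0$,
\[
(1-o(1))\,\delta\le M^*(K)\le M^*(H)\le C\delta .
\]
Here $C$ depends only on the source, and $o(1)\to0$ as $\delta\to0$, uniformly
over the editing processes.
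\end{thm}
\begin{IEEEproof}
For the upper bound, use $f$, whose rate is $H$ by
Corollary~\ref{cor:edits}. Replace $X_j$ by $Y_j$ for $j=1,\ldots,n$ in turn.
By stationarity of the editing, each intermediate text has the law of $X_1^n$.
Conditioning the text before step $j$ on the value of $(X_j,Y_j)$ multiplies
its probabilities by at most $1/p_0$. By Corollary~\ref{cor:edits}, step $j$
has expected cost at most $C\delta$.

For the lower bound, the counting argument of Appendix~\ref{app:count} shows
that every achievable pair $(K,M)$ satisfies
\begin{equation}\label{eq:count}
H(Y|X)\le M\log\frac{4e(K+M)}{M}.
\end{equation}
Put $\delta_a=\Pr[Y\ne a\mid X=a]$, which is at most $\delta/p_0$. Then
$H(Y|X=a)\ge\delta_a\log(1/\delta_a)\ge\delta_a\log(p_0/\delta)$, and so
$H(Y|X)\ge\delta\log(p_0/\delta)$. The right side of \eqref{eq:count} increases
with $M$. For fixed $\eta\in(0,1)$ and $M=(1-\eta)\delta$, it equals
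$(1-\eta)\delta\log(1/\delta)+O_{K,\eta}(\delta)$. This is less than $H(Y|X)$
when $\delta$ is small.
\end{IEEEproof}

Inequality \eqref{eq:count} also excludes zero cost at a finite rate whenever
$H(Y|X)>0$. In particular, the zero-cost point proposed for the noisy
typewriter in \cite[Sec.~VI-A]{VKG} is not achievable. The Cartesian product
used there joins only blocks that differ in a single letter.

\section{Discussion and Conclusions}\label{sec:final}
For positive Markov sources, Theorems~\ref{thm:converse} and~\ref{thm:main}
give the entropy rate a further operational meaning. It is the least number of
codeword edits per letter with which a long passage can be removed from, or
restored to, a text of arbitrary length. The lower bound allows codes of any
rate, and the code that meets it is fully compressed. For passages, then, there
is no first-order trade-off between compression and malleability. For
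infrequent stationary substitutions in a memoryless source, lowering the rate
from any fixed value to the entropy costs at most a constant factor.

The scope of these results is limited in several ways. The bounds are
expectations over the text, and the position of an edit must not depend on the
text. An editor who seeks out words of high grade is not covered. The code is
designed for a known source, its constants are very large, and we have given no
efficient procedure for encoding or decoding. The medium must support
insertions and deletions.

Three questions seem natural. What is the best error term in
Theorem~\ref{thm:main} for a source that is not dyadic? Can one universal code
have bounded cost per edit and optimal rate for every memoryless source? Can
the decoder be made stable too, so that a small density of edits in the
codeword causes only a proportional density of edits in the text?

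\appendices
\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
Put $\Delta=\log^3N$ and $\pi_s=\min\{1/2,\Delta/s\}$. A vector of weight
$j\ge1$ is annihilated by $\Phi^{[m]}$ with probability
\[
P_j=\prod_{s=1}^m\frac{1+(1-2\pi_s)^j}{2}.
\]
If $\pi_m=1/2$, then $P_j=2^{-m}$ and \eqref{eq:hash} is immediate. Otherwise,
with $u=2j\Delta/m$, we have $P_j\le\big((1+e^{-u})/2\big)^m$. Let
$u_0=1+\ln(m/\beta)=O(\log N)$.

If $u\ge u_0$, then $P_j\le2^{-m}\exp(me^{-u})\le(1+\beta)2^{-m}$. If $u<u_0$,
then
\[
(1+e^{-u})/2\le e^{-\min(u,1)/4}\le e^{-u/(4u_0)},
\]
and so $P_j\le e^{-j\Delta/(2u_0)}\le(\beta N^{-33}/2)^j$ for large $N$. There
are at most $N^{33j}$ vectors of weight $j$. The left side of \eqref{eq:hash}
is therefore at most $\sum_{j\ge1}(\beta/2)^j\le\beta$.

The weight of a column is a sum of independent indicators with mean at most
$\Delta(1+3\ln N)$. Chernoff's bound states that such a sum reaches $a$ with
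probability at most $2^{-a}$, provided that $a$ is at least six times the mean.
Take $a=\log^5N$ and sum over the columns.

\section{Proof of Inequality~\eqref{eq:count}}\label{app:count}
A transformation of a binary string of length $\ell$ by $s$ edits can be
written, from left to right, as $\ell+s$ instructions. Exactly $s$ of them are
``delete,'' ``flip,'' ``insert $0$,'' or ``insert $1$.'' The others are
``copy,'' which has no effect past the end of the string. The number of strings
at distance $s$ is therefore at most
\[
4^s\binom{\ell+s}{s}\le2^{\psi(\ell,s)},\qquad
\psi(\ell,s)=s\log\frac{4e(\ell+s)}{s},\quad \psi(\ell,0)=0.
\]
The function $\psi$ is concave, homogeneous of degree one, and nondecreasing in
each argument.

Let $A=f_n(X_1^n)$ and $B=f_n(Y_1^n)$ satisfy $E|A|\le n(K+\epsilon)$ and
$E\,d(A,B)\le n(M+\epsilon)$. By injectivity and Jensen's inequality,
\[
nH(Y|X)=H(B|A)\le H(d(A,B))+n\,\psi(K+\epsilon,M+\epsilon).
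\]
The first term on the right is at most $\log(e(1+n(M+\epsilon)))$. Divide by
$n$, let $n\to\infty$, and then let $\epsilon\to0$.

\end{document}
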